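# Noise sensitivity of deep ReLU networks: a phase transition at the square root of the width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Gaussian networks with sign activations are known to be quenched noise sensitive, with or without biases [JSZ, J]. Here we consider ReLU networks with the standard initialization, width $n$, depth $T\to\infty$ and bias variance $c$, and threshold the output at its median. Without biases, the classifier is noise sensitive for $T\ll\sqrt n$, noise stable for $\sqrt n\ll T\ll2^n$, and neither for $T\asymp\sqrt n$. In the stable phase the relative fluctuations of the output converge to an explicit Gaussian process. This process differs from the infinite-width one and is generated by the first layers alone. Biases with $c\gg n^{-1/2}$ remove the stable phase, and we then determine the critical noise level at all depths $T\ll 2^n$.

## 1 Introduction

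Jonasson, Steif and Zetterqvist [JSZ] asked whether a random deep neural network loses track of its output when a typical input is slightly perturbed. They proved that fully connected networks with sign activations do so, and Jonasson [J] showed that this survives the addition of biases. Both papers point out that the sign activation is hardly used in practice. We answer the question for the ReLU activation $z_+=\max(z,0)$. Here more depth can restore stability, and the biases decide whether it does.

The network has input dimension $d_n\to\infty$, width $n$, depth $T_n$ and bias variance $c_n\in[0,\bar c]$. For $\omega\in\{-1,1\}^{d_n}$ let $h_0=\omega/\sqrt{d_n}$ and
$$h_t=\sqrt{2/n}\,\big(\Theta_th_{t-1}+\sqrt{c_n}\,b_t\big)_+\in\mathbb R^n,\qquad F(\omega)=\theta^\top h_{T_n}+\sqrt{c_n}\,b,$$
where all entries of $\Theta_t,b_t,\theta,b$ are independent standard Gaussians. This is the scaling of He et al. [HZRS]. We assume that
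$$T_n\to\infty,\qquad T_n=o(2^n).$$
The upper limit is natural, since after about $2^n$ layers an input meets a layer with no active neuron.

The outputs of a deep ReLU network at different inputs are almost perfectly correlated [HDR]. Thus $\operatorname{sign}F$ is nearly constant, and random ReLU networks are commonly regarded as simple and insensitive [DKL, MLS]. However, as [J] shows for sign activations, annealed correlation may come entirely from a network-dependent mean and conceal quenched sensitivity. We therefore allow the threshold to depend on the network. Put $f_r=\operatorname{sign}(F-r)$, with $\operatorname{sign}0=1$. Let $f$ be $f_r$ with $r$ a median of $F(\omega)$ given the weights.

Let $\mathbb Q=\mathbb Q^{(n)}$ be the joint law of the input $\omega$ and its perturbation $\eta$, assumed to have equal marginals. Under the standard law $\mathbb Q_\epsilon$ of [BKS], $\omega$ is uniform and its bits are flipped independently with probability $\epsilon\in(0,1/2)$. We call $f$ *quenched noise sensitive* if $\operatorname{Cov}_{\mathbb Q_\epsilon}(f(\omega),f(\eta))\to0$ in probability for each $\epsilon$. We call it *noise stable* if $\lim_{\epsilon\to0}\limsup_n\mathbb E\,\mathbb Q_\epsilon(f(\omega)\ne f(\eta))=0$. Write $\rho(x,x')$ for the fraction of coordinates in which $x$ and $x'$ differ.

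At finite width, the recognized measure of departure from the infinite-width theory is $T/n$ [HN, H]; see also the recent expansions in [NO]. The angle between two inputs is studied in [JN, LN]. Nondegenerate limits with $T\asymp n$ are obtained in [LNR] by letting the activation tend to the identity. The collapse of a data set under ReLU layers, and its effect on normalized sensitivity, are examined in [L, LS]. To our knowledge, neither the transition at depth $\sqrt n$ nor the limit beyond it has been established before.

The limit is described by the following function.

**Lemma 1.1.** *For standard Gaussians $z,z'$ with correlation $\cos\alpha$, let*
$$g(\alpha)=\arccos\big(2\mathbb E[z_+z'_+]\big),\qquad v(\alpha)=4\mathbb E\big[(z_+^2-z_+'^{\,2})^2\big],\qquad V(\alpha)=\sum_{t\ge0}v(g^{\circ t}(\alpha)).$$
*Then $V$ is finite, continuous and strictly increasing on $[0,\pi]$, and $V(\alpha)\sim24\pi\alpha$ as $\alpha\to0$.*

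Set $V_0=V(\pi/2)$ and
$$\Gamma(\epsilon)=1-\frac{V(\arccos(1-2\epsilon))}{V_0},\qquad \kappa_n=\sqrt n\Big(c_n+\frac1{T_n}\Big),\qquad \epsilon_n^*=\frac{1+c_n(T_n\wedge n)}{(T_n\wedge n)^2}.$$

**Theorem 1.2.** *The following hold, with convergence in probability unless otherwise stated.*

(i) **Quenched noise sensitivity:** *Suppose that $\kappa_n\to\infty$, and that $\rho(\omega,\omega')/\epsilon_n^*\to\infty$ for an independent copy $\omega'$ of $\omega$. If $\rho(\omega,\eta)/\epsilon_n^*\to\infty$, then*
$$\sup_r\big|\operatorname{Cov}_{\mathbb Q}(f_r(\omega),f_r(\eta))\big|\to0.$$
*In particular, $f$ is quenched noise sensitive. If instead $\rho(\omega,\eta)/\epsilon_n^*\to0$, then $\sup_r\mathbb Q(f_r(\omega)\ne f_r(\eta))\to0$.*

(ii) **Noise stability:** *Suppose that $\kappa_n\to0$, and that either $c_n=0$ or $T_n=o(n)$. Then*
$$\mathbb Q_\epsilon(f(\omega)\ne f(\eta))\to\frac1\pi\arccos\Gamma(\epsilon).$$
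*The limit is of order $\epsilon^{1/4}$, so $f$ is noise stable. Moreover, let $L_n\le\sqrt n$ tend to infinity arbitrarily slowly, and let $\tilde f$ threshold $|h_{L_n}(\omega)|$ at its median. Then $|\mathbb E_\omega[f\tilde f]|\to1$ for uniform $\omega$.*

(iii) **The critical window:** *If $c_n=0$ and $\kappa_n\to\kappa\in(0,\infty)$, then, with $Z$ standard Gaussian,*
$$\operatorname{Cov}_{\mathbb Q_\epsilon}(f(\omega),f(\eta))\xrightarrow{d}\frac2\pi\arcsin\frac{\Gamma(\epsilon)V_0Z^2}{V_0Z^2+36\pi^2\kappa^2}.$$
*Hence $f$ is neither quenched noise sensitive nor noise stable.*

For a fixed bias variance, zero or positive, this decides every diverging depth $o(2^n)$. For $T_n=o(n)$ it also locates the critical bias variance at $n^{-1/2}$. We do not treat the critical window with biases, or the case $0<c_n=O(n^{-1/2})$ at depths of order $n$ and beyond.

Part (i) needs no positive-correlation condition. If $d_n=n$, $n^{-1/2}\ll c_n\ll1$ and $T_n\gg nc_n$, it gives sensitivity to a single flipped bit, as in [J]. By part (ii), in the stable phase all layers after the first $L_n$ contribute only a global sign to the classifier.

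Parts (ii) and (iii) come from a limit theorem for the network itself.

**Theorem 1.3.** *Let $x_1,\dots,x_k$ be inputs whose pairwise angles tend to $\alpha_{ij}>0$, and put*
$$\Xi_i=2\sqrt n\,(1+c_nT_n)\Big(\frac{F(x_i)}{F(x_1)}-1\Big).$$
*There is a centered Gaussian vector $\xi$ with $\xi_1=0$ and $\mathbb E(\xi_i-\xi_j)^2=V(\alpha_{ij})$. Under the assumptions of Theorem 1.2(ii), $\Xi\xrightarrow{d}\xi$ and*
$$\Xi_i=\sqrt n\big(|h_{L_n}(x_i)|^2-|h_{L_n}(x_1)|^2\big)+o_P(1).$$
*Under those of Theorem 1.2(iii), $\Xi\xrightarrow{d}\big(\xi_i+3\sqrt2\,\pi\kappa(\zeta_i-\zeta_1)/Z\big)_i$, where $Z,\zeta_1,\dots,\zeta_k$ are independent standard Gaussians, independent of $\xi$.*

The mechanism is simplest without biases. The angle between two inputs decays like $3\pi/t$ and forgets its initial value. The ratio of their norms acquires a fluctuation of order $n^{-1/2}$ in the first layers, and by homogeneity it keeps this fluctuation. The second effect is absent at infinite width, but it dominates once $t\gg\sqrt n$.

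## 2 Proofs

We drop the index $n$. Constants $C$ depend at most on $\bar c$ and on the number of inputs considered, and "whp" means with probability tending to one. Results on inputs are proved for arbitrary deterministic sequences, so they also apply conditionally to random inputs. We pass to subsequences when convenient.

We use the formula of Cho and Saul [CS]:
$$2\mathbb E[z_+z_+']=\cos\alpha+\psi(\alpha),\qquad \psi(\alpha)=\frac{\sin\alpha-\alpha\cos\alpha}{\pi}=\frac{\alpha^3}{3\pi}+O(\alpha^5).\tag{1}$$
Writing $z'=z\cos\alpha+\zeta\sin\alpha$ with $\zeta$ independent of $z$, we also have
$$(z'_+-z_+)/\alpha\to\zeta1_{z>0}\quad\text{in every }L^p,\ p<\infty,\text{ as }\alpha\to0.\tag{2}$$

*Proof of Lemma 1.1.* By (1), $g$ is increasing, $g(\alpha)<\alpha$ for $\alpha>0$, and $\alpha-g(\alpha)\sim\alpha^2/(3\pi)$. The derivative of $\mathbb E[z_+^2z_+'^{\,2}]$ with respect to the correlation is $4\mathbb E[z_+z_+']$, so $v$ is strictly increasing. By (2), $v(\alpha)\sim8\alpha^2$. Hence $v(\alpha)/(\alpha-g(\alpha))$ is bounded and tends to $24\pi$ at $0$. Comparison with the telescoping series $\sum_t(g^{\circ t}(\alpha)-g^{\circ(t+1)}(\alpha))=\alpha$ gives uniform convergence and the asymptotics. $\square$

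The next lemma describes one layer acting on two unit vectors at angle $\alpha\in(0,\pi]$. Put $\chi=2-2\cos\alpha$. For independent copies $(z_l,z_l')$, $l\le n$, of $(z,z')$, let
$$A=\frac2n\sum_l(z_l)_+^2,\qquad A'=\frac2n\sum_l(z'_l)_+^2,\qquad U=\frac2n\sum_l\big((z_l)_+-(z_l')_+\big)^2.$$
Let $W=U-(\sqrt A-\sqrt{A'})^2\ge0$ and $R=W/\mathbb EU$. When $AA'>0$, the value of $\chi$ after the layer is $\chi'=W/\sqrt{AA'}$.

**Lemma 2.1.** (a) *We have $\mathbb EA=1$, $\mathbb E(A-1)^4\le C/n^2$, $\mathbb E(A-A')^2\le C\chi/n$ and $\mathbb EU=\chi-2\psi(\alpha)\ge\chi/2$. Moreover, $|\mathbb ER-1|\le C/n$ and $\mathbb E(R-1)^4\le C/n^2$.*

(b) *For all sufficiently small $\alpha$ and large $n$,*
$$\mathbb E[\chi'^{1/4};AA'>0]\le\Big(1-\frac1{8n}\Big)\chi^{1/4},\qquad \mathbb E\Big[1\wedge\log^2\frac A{A'};AA'>0\Big]\le\frac{C\chi}n+\frac{C\chi^{1/4}}{n^3}.$$

*Proof.* The value of $\mathbb EU$ follows from (1). The lower bound holds because $z_+=(z+|z|)/2$ and $z-z'$ is orthogonal to $|z|-|z'|$. The variables
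$$a_1=A-1,\qquad a_2=(A'-A)/\sqrt\chi,\qquad a_3=(U-\mathbb EU)/\chi$$
are averages of $n$ i.i.d. centered variables whose moments are bounded uniformly in $\alpha$. For each $p$, their $L^p$ norms are therefore $O(n^{-1/2})$, and $B=\{\max_i|a_i|>1/10\}$ has probability $O(n^{-p})$. The quantity $(\sqrt A-\sqrt{A'})^2$ is at most $2\chi a_2^2$ off $B$ and at most $U$ on $B$. Its $L^4$ norm is thus $O(\chi/n)$, and (a) follows.

Given that exactly $m\ge1$ of the $z_l$ are positive, $nA/2$ is chi-squared with $m$ degrees of freedom. The conditional mean of $A^{-2/5}$ is then at most $C(n/m)^{2/5}$. Hence
$$\mathbb E[A^{-2/5};A>0]\le C.\tag{3}$$
Hölder's inequality with exponents $4,\frac{16}5,\frac{16}5,8$ gives
$$\mathbb E\big[(U/\sqrt{AA'})^{1/4};B,\ AA'>0\big]\le C\chi^{1/4}\,\mathbb P(B)^{1/8}\le C\chi^{1/4}n^{-3}.$$
Both $\chi'$ and $\frac14\log^2(A/A')$ are at most $U/\sqrt{AA'}$, so this bounds the contribution of $B$ to both expectations in (b). Off $B$ we have $\log^2(A/A')\le C\chi a_2^2$, which proves the second inequality.

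Off $B$ we also have
$$\Big(\frac{\chi'}\chi\Big)^{1/4}\le\Big(1+a_3-\frac{a_2^2}{(\sqrt A+\sqrt{A'})^2}\Big)^{1/4}(AA')^{-1/8}.$$
The right side is a smooth function of $(a_1,a_2,a_3,\sqrt\chi)$ and equals $1$ when all $a_i=0$. At $\chi=0$, the quadratic part of its Taylor expansion in the $a_i$ is
$$\tfrac18(a_1^2-a_3^2)-\tfrac1{16}a_2^2+\tfrac1{32}(a_3-a_1)^2.$$
By (2), as $\alpha\to0$, the means of $na_1^2$, $na_2^2$, $na_3^2$ and $na_1a_3$ tend to $5,8,5,1$. The expectation off $B$ is therefore $1+(-\frac14+o_{\alpha\to0}(1))/n+O(n^{-3/2})$, which proves the first inequality. $\square$

Now fix two inputs at distance $\rho>0$, and mark the quantities of the second with a prime. Let $\mathcal F_t$ be generated by the first $t$ layers. Let $\alpha_t$ be the angle between $(h_t,\sqrt c)$ and $(h_t',\sqrt c)$, where a zero vector is assigned an arbitrary direction. Put $\chi_t=2-2\cos\alpha_t$ and
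$$q_t=|h_t|^2+c,\qquad \Delta_t=q_t-q_t',\qquad u_t=|h_t-h_t'|^2,\qquad e_t=\sqrt{q_tq_t'}\,\chi_t.$$
Then $\Delta_0=0$ and $e_0=u_0=4\rho$. The squared distance splits into an angular and a radial part:
$$u_t=e_t+\Delta_t^2/(\sqrt{q_t}+\sqrt{q_t'})^2.\tag{4}$$
We also write
$$m_t=\mathbb Eq_t=1+c(t+1),\qquad s_t=\sum_{j<t}m_j^{-1/2}\asymp\frac t{\sqrt{1+ct}}.$$

Given $\mathcal F_t$, layer $t+1$ produces variables $A_{t+1},A'_{t+1},R_{t+1}$ as in Lemma 2.1 with $\alpha=\alpha_t$. (Take $R_{t+1}=1$ if $\alpha_t=0$.) Put $\beta=2\psi/\chi\le1/2$. Homogeneity gives
$$q_{t+1}=q_tA_{t+1}+c,\qquad \Delta_{t+1}-\Delta_t=\Delta_t(A_{t+1}-1)+q_t'(A_{t+1}-A'_{t+1}),\tag{5}$$
$$\mathbb E[u_{t+1}\mid\mathcal F_t]=u_t-2\sqrt{q_tq_t'}\,\psi(\alpha_t)\in[u_t/2,u_t],\tag{6}$$
and $e_{t+1}=e_t(1-\beta(\alpha_t))R_{t+1}+I_{t+1}$. Here
$$I_t=\Delta_t^2\Big[(\sqrt{q_t-c}+\sqrt{q'_t-c})^{-2}-(\sqrt{q_t}+\sqrt{q'_t})^{-2}\Big]\ge0$$
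comes from appending the coordinate $\sqrt c$, and is read as $0$ when $\Delta_t=0$. In particular $\Delta_t$ is a martingale and $u_t$ is a supermartingale. Distinct vectors can merge only in a layer with no active neuron, so the two outputs are equal with probability at most $T2^{-n}=o(1)$.

Let $P_t=R_1\cdots R_t$. For $t_1=O(n)$,
$$\max_{t\le t_1}\Big(|\log P_t|+\Big|\log\frac{q_t}{m_t}\Big|+\Big|\log\frac{q'_t}{m_t}\Big|\Big)=O_P\big(\sqrt{t_1/n}\big).\tag{7}$$
Indeed, by Lemma 2.1(a) all the factors $A_t,A_t',R_t$ lie whp in $[1/2,3/2]$, where $|\log x-(x-1)|\le(x-1)^2$. Doob's inequality then bounds the logarithms of their partial products. By (5), $q_t/m_t$ is a weighted average of products of consecutive $A_j$.

In terms of $y_t=(e_t/P_t)^{-1/2}$, the recursion for $e_t$ reads
$$y_{t+1}^{-2}=(y_t+\delta_t)^{-2}+\iota_t,\qquad \delta_t=\frac{P_t^{1/2}\ell(\alpha_t)}{(q_tq_t')^{1/4}},\qquad \iota_t=\frac{I_{t+1}}{P_{t+1}}.$$
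The function $\ell=((1-\beta)^{-1/2}-1)/\sqrt\chi$ is continuous and positive on $[0,\pi]$, with $\ell(0)=1/(3\pi)$. Consequently,
$$Y-\tfrac12\iota_tY^3\le y_{t+1}\le y_t+\delta_t\qquad\text{whenever }0\le Y\le y_t+\delta_t.\tag{8}$$
The upper bound, together with (4) and (7), yields
$$u_t^{-1/2}=O_P(\rho^{-1/2}+s_t)\qquad\text{for }t=O(n).\tag{9}$$

**Proposition 2.2.** *Let $T=o(n)$, and let $M$ satisfy $c+1/T\le M\le\bar c+1$ and $c/(nM^3)\to0$.*

(a) *There is an event $\mathcal G$ of probability $1-o(1)$ on which $m_t\alpha_t\le C(M+\frac1{t+1})$ for all $t\le T$, and such that, for $1\le L\le T$,*
$$n\,\mathbb E\big[\max_{t\le T}\Delta_t^2;\mathcal G\big]\le C(1+M^2T),\qquad n\,\mathbb E\big[(\Delta_T-\Delta_L)^2;\mathcal G\big]\le C\Big(\frac1L+M^2T+\frac Tn\Big).$$

(b) *If moreover $M=c+1/T$, $t_0\le T$ and $\rho s_{t_0}^2\to\infty$, then $e_t=(1+o_P(1))(3\pi/s_t)^2$ uniformly over $t_0\le t\le T$.*

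*Proof.* By (7), there is $\varphi_n\to0$ such that whp $P_t$, $q_t/m_t$ and $q_t'/m_t$ are within $\varphi_n$ of $1$ for all $t\le T$. Let $\tau$ be the first time that this fails or that $c\Delta_t^2>M^3$, and let $\mathcal G=\{\tau>T\}$. For $t+1<\tau$,
$$\delta_t\asymp m_t^{-1/2},\qquad \iota_t\le Cc\Delta_{t+1}^2/m_t^2\le CM^3/m_t^2.\tag{10}$$

We claim that, for a small constant $\lambda>0$ and all $t<\tau$,
$$y_t\ge\underline y_t:=\frac{\lambda t\sqrt{m_t}}{1+Mt}.$$
This holds at $t=0$. Since $M\ge c$,
$$\underline y_{t+1}-\underline y_t\le\frac{\lambda\sqrt{m_t}}{1+M(t+1)}+\frac{\lambda c}{2M\sqrt{m_t}}\le\frac32\lambda m_t^{-1/2}.$$
For the induction step, apply (8) with $Y=\underline y_t+2\lambda m_t^{-1/2}\le C\lambda\sqrt{m_t}/M$. By (10), the loss $\frac12\iota_tY^3$ is at most $C\lambda^3m_t^{-1/2}\le\frac12\lambda m_t^{-1/2}$. This proves the claim. As $m_t\alpha_t\le C\sqrt{m_t}/y_t$, the asserted bound on $\alpha_t$ holds for $1\le t<\tau$. It is trivial at $t=0$.

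By (5), for $t<\tau$ the conditional variance of $\Delta_{t+1}$ is at most
$$\frac Cn\big(\Delta_t^2+M^2+(t+1)^{-2}\big).$$
Gronwall's and Doob's inequalities give $\mathbb E\max_{t\le T}\Delta_{t\wedge\tau}^2\le C(1+M^2T)/n$. Summing the variances from $L$ onwards gives the other estimate in (a). It also follows that
$$\frac c{M^3}\max_{t\le T}\Delta^2_{t\wedge\tau}=O_P\Big(\frac c{nM^3}+\frac Tn\Big)=o_P(1),\tag{11}$$
so $\mathbb P(\mathcal G)\to1$.

In case (b), part (a) gives $\alpha_t\le C/(t+1)$ on $\mathcal G$. Since $s_{t_0}\to\infty$, we get $S_t:=\sum_{j<t}\delta_j=(1+o(1))s_t/(3\pi)$ uniformly on $[t_0,T]$. By (8), $y_t\le y_0+S_t$, and $y_0=o(s_{t_0})$.

For the lower bound, fix $\varphi\in(0,1)$. For $t<T$ we have $S_{t+1}\le C(t+1)/\sqrt{m_t}\le C\sqrt{m_t}/M$. By (10) and (11), whp $\iota_tS_{t+1}^3\le\varphi\delta_t$ for all $t<T$. Applying (8) with $Y=(1-\varphi)S_t+\delta_t$ shows inductively that $y_t\ge(1-\varphi)S_t$. $\square$

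*Proof of Theorem 1.3.* In both cases $c\to0$. For fixed $t$, the law of large numbers shows that $q_t(x_i)\to1$ and that the angles tend to $g^{\circ t}(\alpha_{ij})$. By the central limit theorem given $\mathcal F_t$, the vectors
$$\sqrt n\,\big(q_{t+1}(x_i)-q_t(x_i)-c\big)_{i\le k},\qquad t=0,\dots,L-1,$$
converge, for fixed $L$, to independent centered Gaussian vectors. In the $t$-th limit, the difference of coordinates $i$ and $j$ has variance $v(g^{\circ t}(\alpha_{ij}))$. Subtracting first coordinates and summing over all $t$ defines $\xi$.

Suppose first that $T=o(n)$. Apply Proposition 2.2 with $M=\kappa_n^{1/4}n^{-1/2}$ in the stable case and with $M=1/T$ in the critical case. Both choices are admissible and have $M^2T\to0$. Letting $n\to\infty$ and then $L\to\infty$, we get
$$\sqrt n\,\big(q_T(x_i)-q_T(x_1)\big)_i\xrightarrow{d}\xi.\tag{12}$$
In the stable case, the same estimate shows that replacing $T$ by $L_n$ changes the left side by $o_P(1)$.

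Write $F(x_i)=\sqrt{q_T(x_i)}\,Z_i$. Given $\mathcal F_T$, the $Z_i$ are jointly Gaussian with unit variances, and $Z_i-Z_j$ has variance $\chi_T(x_i,x_j)$. We have
$$\frac{F(x_i)}{F(x_1)}=\sqrt{\frac{q_T(x_i)}{q_T(x_1)}}\,\Big(1+\frac{Z_i-Z_1}{Z_1}\Big).\tag{13}$$
By (7), the square root equals $1+(1+o_P(1))(q_T(x_i)-q_T(x_1))/(2m_T)$. In the stable case $m_T\alpha_T=O_P(M)=o_P(n^{-1/2})$, so the last factor is negligible. In the critical case, Proposition 2.2(b) gives $n\chi_T\to9\pi^2\kappa^2$ for each pair. Hence the conditional law of $(Z_1,\sqrt n(Z_i-Z_1)_i)$ converges to that of $(Z,\,3\pi\kappa(\zeta_i-\zeta_1)_i/\sqrt2)$. Both conclusions follow.

It remains to treat $c=0$ and $\liminf T/n>0$. Let $t_0=\lfloor n^{4/5}\rfloor$ and $\chi_*=n^{-3/2}$. Then (12) holds at depth $t_0$, and Proposition 2.2 with $M=1/t_0$ gives $\chi_{t_0}=o_P(\chi_*)$ for each pair.

Follow a pair from time $t_0$ until $\chi_t>\chi_*$ or one of its vectors vanishes. The second event occurs by time $T$ with probability at most $2T2^{-n}$. The first has probability $o(1)$, by Lemma 2.1(b) and the maximal inequality for supermartingales. Summing over the steps before stopping, the same lemma gives
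$$\mathbb E\sum_t\chi_t^{1/4}\le8n\chi_*^{1/4},\qquad\text{and hence}\qquad \mathbb E\sum_t\chi_t\le8n\chi_*.$$
The increments $\log(A_{t+1}/A'_{t+1})$ of $\log(q_t/q_t')$ are conditionally symmetric. By Lemma 2.1(b), their truncated second moments sum to $O(\chi_*+n^{-2})=o(1/n)$. Thus whp none exceeds $1$ in absolute value, and the truncated increments form a martingale of variance $o(1/n)$. We conclude that
$$\log(q_T/q_T')=\log(q_{t_0}/q'_{t_0})+o_P(n^{-1/2}),\qquad \chi_T=o_P(1/n).$$
Substituting in (13) completes the proof. In all cases the convergence holds jointly with $Z_1\xrightarrow{d}Z$. $\square$

With biases, the inner products between the hidden vectors no longer concentrate at depths of order $n$. We show that they have forgotten the inputs, in total variation, before this happens. The method is coupling by change of measure, as in [ATW]; see [AC] for a discrete-time version.

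**Proposition 2.3.** *Suppose that $c\sqrt n\to\infty$ and $\liminf T/n>0$. Let $x_1,\dots,x_k$ satisfy $\rho(x_i,x_j)\,n/c\to\infty$ for $i\ne j$. Then permuting the coordinates of $(F(x_i))_{i\le k}$ changes its law by $o(1)$ in total variation.*

*Proof.* The Gram matrix $K_t$ of the vectors $(h_t(x_i),\sqrt c)$ is a Markov chain. From $K$ it moves to $\frac2n\sum_l(z_l)_+(z_l)_+^\top+c\mathbf 1\mathbf 1^\top$, where $z_1,\dots,z_n$ are independent $N(0,K)$ vectors. The output is conditionally $N(0,K_T)$. It therefore suffices to compare the laws of $K_{t_1}$ for the two orderings at one time $t_1=o(n)$.

*Step 1: coordinates.* At time $t$, describe $K$ by $X=(p,(D_i)_{i\ge2},(w_{ij})_{i<j})$, where
$$p=\frac{K_{11}}{m_t},\qquad D_i=\frac{K_{ii}-K_{11}}c,\qquad w_{ij}=\frac{m_t}{c^2}(K_{ii}+K_{jj}-2K_{ij}).$$
Let $X^*$ be the point with $p=1$, $D_i=0$ and $w_{ij}=9\pi^2/4$. Choose $t_0=o(n)$ such that $ct_0\to\infty$ and $\rho(x_i,x_j)t_0/c\to\infty$. For $t\ge t_0$ we have $s_t\sim2\sqrt{m_t}/c$. Proposition 2.2, with (4) and (7), shows that for every $t_1=o(n)$ with $t_1\ge t_0$,
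$$\max_{t_0\le t\le t_1}|X_t-X^*|=o_P(1).\tag{14}$$
This holds for both orderings.

Put $\gamma=c/m_t\le1/t_0$. For $z\sim N(0,K)$, the vector
$$K_{11}^{-1/2}\big(z(1),\,(z(2)-z(1))/\gamma,\dots,(z(k)-z(1))/\gamma\big)$$
has covariance $\Sigma$, where $\Sigma_{11}=1$ and, for $i,j\ge2$,
$$\Sigma_{1i}=\frac{D_i-\gamma w_{1i}}{2p},\qquad \Sigma_{ij}=\frac{w_{1i}+w_{1j}-w_{ij}}{2p}.$$
This matrix is smooth in $(X,\gamma)$ and positive definite at $(X^*,0)$. Fix a small closed cube $\mathcal U$ centered at $X^*$. The matrix $p\Sigma$ is the covariance of an invertible linear image of $z$, under a map that does not depend on $X$. Hence the transition kernels $\mathsf P_t$ satisfy the relative entropy bound
$$\mathrm{KL}\big(\mathsf P_t(X,\cdot)\,\|\,\mathsf P_t(\tilde X,\cdot)\big)\le Cn|X-\tilde X|^2,\qquad X,\tilde X\in\mathcal U.\tag{15}$$

*Step 2: one transition with common randomness.* Let $\Lambda$ be the lower triangular Cholesky factor of $\Sigma$, and let $G$ be standard Gaussian in $\mathbb R^k$. Put $H_1=0$ and
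$$H_i=\big((G_1+\gamma(\Lambda G)_i)_+-(G_1)_+\big)/\gamma,\qquad i\ge2.$$
On $\mathcal U$, each $H_i$ is bounded by $C|G|$ and is $C|G|$-Lipschitz in $X$. The new $p,D_i,w_{ij}$ are averages, over $n$ independent copies of $G$, of
$$\frac{2p(G_1)_+^2+\gamma}{1+\gamma},\qquad 2pH_i\big(2(G_1)_++\gamma H_i\big),\qquad 2p(1+\gamma)(H_i-H_j)^2.$$
These are $C|G|^2$-Lipschitz in $X$. If $X$ and $\tilde X$ are updated with the same copies of $G$, each coordinate of the difference thus has conditional variance at most $C|X-\tilde X|^2/n$.

By (5) and (6), the conditional means of the new coordinates are
$$\frac{p+\gamma}{1+\gamma},\qquad D_i,\qquad(1+\gamma)(w_{ij}-\gamma N_{ij}),$$
with $N_{ij}$ as follows. Write $\psi=\chi^{3/2}\Psi(\chi)$, where $\Psi$ is analytic near $0$ and $\Psi(0)=1/(3\pi)$. With $p_i=p+\gamma D_i$,
$$N_{ij}=2\sqrt{p_ip_j}\,\nu^{3/2}\Psi(\gamma^2\nu),\qquad \nu=\frac1{\sqrt{p_ip_j}}\Big(w_{ij}-\frac{(D_i-D_j)^2}{(\sqrt{p_i}+\sqrt{p_j})^2}\Big).$$
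So $N_{ij}$ is a smooth function of $(p,D,w_{ij},\gamma)$, and $\partial N_{ij}/\partial w_{ij}=3/2$ at $(X^*,0)$. If $\mathcal U$ is small and $n$ is large, the mean of the new $w_{ij}$ has derivative in $[0,1-\gamma/3]$ with respect to $w_{ij}$. It is also $C_0\gamma$-Lipschitz in $(p,D)$ for a constant $C_0$.

On random vectors, use the norm
$$\|(p,D,w)\|_*=\max\Big\{\|(p,D)\|_{L^2},\ \max_{i<j}\frac{\|w_{ij}\|_{L^2}}{3C_0}\Big\}.$$
By the derivative bounds, the mean map does not increase distances in this norm. Adding the conditional variances shows that a common update multiplies the distance between two random $\mathcal U$-valued states by at most $1+C/n$.

*Step 3: coupling.* Modify the chain by projecting coordinatewise onto $\mathcal U$ at time $t_0$ and after each step. This preserves (15) and the conclusion of Step 2. By (14), it changes the law at time $t_1$ by $o(1)$.

Let $N=t_1-t_0$. Let $X_t$ be the modified chain started from $X\in\mathcal U$ at time $t_0$, and start a second process from $\tilde X\in\mathcal U$. At time $t$, first move the second process to
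$$\tilde X_t^\circ=\tilde X_t+\frac{X_t-\tilde X_t}{t_1-t}\in\mathcal U,$$
and then update both with common randomness. The processes agree at time $t_1$. By Step 2,
$$\|X_t-\tilde X_t\|_*\le C\,\frac{t_1-t}N|X-\tilde X|,\qquad\text{so}\qquad \mathbb E|\tilde X_t^\circ-\tilde X_t|^2\le\frac{C|X-\tilde X|^2}{N^2}.$$
Now use (15), with the convexity and the chain rule of relative entropy. The path $(\tilde X_t)$ has relative entropy at most $Cn|X-\tilde X|^2/N$ with respect to the modified chain from $\tilde X$. By Pinsker's inequality, the modified chains from $X$ and $\tilde X$ have laws at time $t_1$ within $C|X-\tilde X|\sqrt{n/N}$ in total variation.

By (14), the expected distance between the projected states of the two orderings at time $t_0$ tends to zero. This distance does not depend on $N$. Letting $N/n\to0$ sufficiently slowly finishes the proof. $\square$

To see that $\epsilon_n^*$ stops decreasing at depth $n$, we show that the later layers act almost linearly.

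**Proposition 2.4.** *Suppose that $c\sqrt n\to\infty$ and $T/n\to\infty$. If $\rho(x,x')=o(c/n)$ and $\rho(x,x'')\ge c/n$, then*
$$\frac{F(x')-F(x)}{F(x'')-F(x)}=o_P(1).$$

*Proof.* Let $\nabla_t$ be the gradient of the output with respect to $h_t$, evaluated at $h_t(x)$. It is independent of $\mathcal F_t$ and rotation invariant. This follows by backward induction from $\nabla_T=\theta$, using the sign symmetrization of [HN]. Indeed, $\nabla_t$ is the sum of the active rows of $\Theta_{t+1}$ with coefficients $\sqrt{2/n}\,\nabla_{t+1}(l)$. These coefficients have independent uniform signs, and a row times such a sign is standard Gaussian and independent of whether its neuron is active. It follows that for $\mathcal F_t$-measurable vectors $r,l$ and $\lambda>0$,
$$\mathbb P\big(|l|\,|\langle\nabla_t,r\rangle|>\lambda|r|\,|\langle\nabla_t,l\rangle|\big)\le C/\lambda.\tag{16}$$
We disregard the event that some layer has no neuron active at $x$, which has probability at most $T2^{-n}$. Outside it, the gradients and the differences of distinct inputs are almost surely nonzero.

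Consider $x$ and any other input, and let $w_t=h_t'-h_t$. We claim that
$$\tfrac12\le\frac{\langle\nabla_T,w_T\rangle}{\langle\nabla_{Jn},w_{Jn}\rangle}\le2\tag{17}$$
with probability tending to one as first $n\to\infty$ and then $J\to\infty$.

For any $t_0=o(n)$ with $ct_0\to\infty$, Proposition 2.2(a) and (4) give $u_{t_0}=O_P(c/t_0)$. By (6), $u_n=O_P(c/t_0)$ as well. Since $t_0/n$ may tend to zero arbitrarily slowly, $u_n=O_P(c/n)$.

Given $\mathcal F_t$, the ratio $S=u_{t+1}/u_t$ is an average of $n$ i.i.d. variables with mean $\mu\in[1/2,1]$ and bounded fourth moment. Each is the squared radius of a planar standard Gaussian times a function of its direction, so its variance is at least $\mu^2$. By the Paley–Zygmund inequality, there is a constant $a>0$ with
$$\mathbb E\big[\sqrt{S/\mu}\mid\mathcal F_t\big]=1-\tfrac12\mathbb E\big[(\sqrt{S/\mu}-1)^2\mid\mathcal F_t\big]\le1-a/n.$$
Thus $e^{at/n}\sqrt{u_t}$ is a supermartingale, and its supremum over $t\ge n$ is $O_P(\sqrt{c/n})$.

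Call $[jn,(j+1)n\wedge T]$ block $j$. In each block let $l_t$ be the image of $w_{jn}$ under the linearization of the layers at $x$, and put $r_t=w_t-l_t$. Then $\langle\nabla_t,l_t\rangle$ is constant in the block. By sign symmetry, $|l_{t+1}|^2/|l_t|^2$ has conditionally the law of $A$.

By (3) and the moment bounds in the proof of Lemma 2.1, $1_{A>0}\log A$ has mean and second moment $O(1/n)$. Apply Doob's inequality to the factors in blocks $j-1$ and $j$, and use (5). Outside an event of probability $C/j^2$, throughout block $j$,
$$q_t\ge cn\,e^{-aj/8},\qquad |l_t|^2\ge e^{-aj/8}|w_{jn}|^2.$$
Also $\alpha_t\le\pi\sqrt{u_t/q_t}$. Hence, with probability tending to one in our order of limits, these two bounds and
$$\alpha_t\le e^{-aj/2}/n\tag{18}$$
hold in all blocks $j\ge J$.

A neuron is exactly linear between the two inputs unless its two preactivations have opposite signs. That event has probability $\alpha_t/\pi$ and depends only on the direction of a planar projection of the neuron's Gaussian parameters. Conditioning on it therefore at most doubles the second moment of any linear functional of them. On the event, the linearization error is at most the difference of the preactivations in absolute value. Expanding the square gives
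$$\mathbb E\big[|r_{t+1}|^2\mid\mathcal F_t\big]\le|r_t|^2+C\alpha_t\big(|w_t|^2+|l_t|^2\big).$$
Both $|w_t|^2$ and $|l_t|^2$ are supermartingales in the block. If we stop when (18) fails, the final value of $|r_t|^2$ has mean at most $Ce^{-aj/2}|w_{jn}|^2$ given $\mathcal F_{jn}$.

Now apply Markov's inequality and (16). Outside a further event of probability $Ce^{-aj/16}$, at the end of the block we have
$$|r_t|\le e^{-aj/8}|l_t|,\qquad|\langle\nabla_t,r_t\rangle|\le e^{-aj/16}|\langle\nabla_t,l_t\rangle|.$$
So block $j$ multiplies $\langle\nabla_t,w_t\rangle$ by a factor within $e^{-aj/16}$ of $1$. Taking the product over $j\ge J$ proves (17).

The numerator in (17) is the difference of the two outputs. For fixed $J$, (6) and (9) give $u_{Jn}(x,x')/u_{Jn}(x,x'')=o_P(1)$. The proposition follows from (17) for both pairs and (16) at time $Jn$. $\square$

The last lemma passes from finitely many inputs to quenched statements. Let $(\omega_i,\eta_i)$, $i\ge1$, be independent samples from $\mathbb Q$, independent of the network.

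**Lemma 2.5.** *Let $\Gamma\in[0,1)$ be a random variable. Suppose that for each $k$ the numbers $F(\omega_i),F(\eta_i)$, $i\le k$, are whp distinct. Suppose that their ordering converges in law to that of $k$ pairs which, given $\Gamma$, are independent standard Gaussian pairs with correlation $\Gamma$. Then $\mathbb E_{\mathbb Q}f=o_P(1)$ and*
$$\operatorname{Cov}_{\mathbb Q}(f(\omega),f(\eta))\xrightarrow{d}\tfrac2\pi\arcsin\Gamma.$$
*If $\Gamma=0$, then also $\sup_r|\operatorname{Cov}_{\mathbb Q}(f_r(\omega),f_r(\eta))|=o_P(1)$.*

*Proof.* Put $\Phi_1(r)=\mathbb Q(F(\omega)<r)$ and $\Phi_2(r)=\mathbb Q(F(\omega)\vee F(\eta)<r)$. The covariance for $f_r$ is $4(\Phi_2(r)-\Phi_1(r)^2)$. By [DKW], the empirical distribution function of $k$ independent samples from any law has expected uniform error at most $Ck^{-1/2}$.

Since ties have vanishing probability, the largest atom of $F(\omega)$ is $o_P(1)$. Thus $\Phi_1=1/2+o_P(1)$ at the median. At the sample median, $\Phi_1$ is within $Ck^{-1/2}+o(1)$ of $1/2$ in mean. Moreover $|\Phi_2(r)-\Phi_2(r')|\le2|\Phi_1(r)-\Phi_1(r')|$.

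Hence the covariance for $f$, and also the supremum over $r$, are within $Ck^{-1/2}+o(1)$ in mean of their empirical versions. These depend only on the ordering. The same approximation holds for the Gaussian pairs, whose signs have covariance $\frac2\pi\arcsin\Gamma$. Let $n\to\infty$ and then $k\to\infty$. $\square$

*Proof of Theorem 1.2.* Consider the first assertion of (i). All distances among the $2k$ sampled inputs are of larger order than $\epsilon_n^*$ in probability. By Lemma 2.5, it suffices to show that the ordering of their outputs is asymptotically uniform.

If $T=o(n)$, take $M=c+1/T$, which is admissible because $c/(nM^3)\le\kappa_n^{-2}$. Here $s_T^{-2}\asymp\epsilon_n^*\asymp M^2/m_T$. Proposition 2.2 gives $\Delta_T^2=o_P(M^2)$ and hence, by (4),
$$u_T=(1+o_P(1))(3\pi/s_T)^2$$
for every pair. The outputs are conditionally Gaussian, so their rescaled differences converge to those of i.i.d. Gaussians. If instead $\liminf T/n>0$, then $c\sqrt n\to\infty$ and $\epsilon_n^*\asymp c/n$. Proposition 2.3 applies, and ties have probability $o(1)$.

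For the second assertion of (i), we have for $i\ne j$
$$\frac{F(\eta_i)-F(\omega_i)}{F(\omega_j)-F(\omega_i)}=o_P(1).$$
This follows from (6) and (9) if $T=O(n)$, and from Proposition 2.4 if $T/n\to\infty$. Thus whp the $k$ intervals with endpoints $F(\omega_i),F(\eta_i)$ are disjoint, and no threshold separates more than one pair. Apply the bound of [DKW] to the minima and to the maxima of the pairs. This gives
$$\limsup_n\mathbb E\sup_r\mathbb Q(f_r(\omega)\ne f_r(\eta))\le Ck^{-1/2},$$
and $k$ is arbitrary.

Under $\mathbb Q_\epsilon$, the angle within a sampled pair tends to $\arccos(1-2\epsilon)$, and all other angles tend to $\pi/2$. The outputs are ordered as the entries of $\operatorname{sign}(Z_1)\,\Xi$. Set $\kappa=0$ in case (ii). Given $Z$, the limit in Theorem 1.3 is centered Gaussian. Its differences have the law of the differences of independent Gaussian pairs with variances $V_0/2+18\pi^2\kappa^2/Z^2$ and covariance $\Gamma(\epsilon)V_0/2$. Lemma 2.5 now gives the limits in (ii) and (iii).

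By Lemma 1.1, $0<\Gamma(\epsilon)<1$ and $1-\Gamma(\epsilon)\sim48\pi\sqrt\epsilon/V_0$. This gives the order $\epsilon^{1/4}$ in (ii). The limit in (iii) is almost surely positive, and its mean stays bounded away from $1$ as $\epsilon\to0$. So $f$ is neither sensitive nor stable in that case.

Finally, take $k$ independent uniform inputs in case (ii). By Theorem 1.3, their orderings by $F$ and by $|h_{L_n}|$ are whp strict, and either equal or opposite. Each of $f$ and $\tilde f$ agrees with thresholding at the corresponding sample median, except on an expected fraction $Ck^{-1/2}+o(1)$ of the sample. The sample average of $f\tilde f$ is within $k^{-1/2}$ of $\mathbb E_\omega[f\tilde f]$ in mean. Letting $n\to\infty$ and then $k\to\infty$ gives $|\mathbb E_\omega[f\tilde f]|\to1$. $\square$
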